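# Order-Sharp Limits on Treating Non-Smooth Functions as Smooth Functions in Interval Newton Verification

Claude

*Autonomous unpublished manuscript*

## 0 Introduction

Interval Newton methods verify a root of $F:\mathbb R^n\to\mathbb R^n$ by enclosing differences of $F$ with an interval matrix. Kearfott [6] showed how to obtain such matrices when $F$ contains absolute values, maxima or branches. At a kink, the matrices stay wide however small the box is. Two conclusions are nevertheless drawn in [6, §3.2.2]. The method can still work if the non-smooth terms are not dominant, and $\epsilon$-inflation about a sufficiently accurate approximate root always verifies existence and uniqueness. The second conclusion tacitly requires an interval matrix narrow enough to be regular. This leaves open how small the non-smooth terms must be, and how much better formulas could gain.

These questions are answered here, up to constant factors. Suppose $F$ is piecewise smooth and $F-\mathrm{id}$ has Euclidean Lipschitz constant $\lambda<1$ near a root. That root is easy to approximate, since $x\leftarrow x-F(x)$ contracts by the factor $\lambda$. A verification step may use any linear change of variables, any preconditioner, any box and any valid interval matrix, and its interval linear system is solved exactly. The *threshold* for a kind of step is the supremum of those $\lambda$ for which every such $F$ admits a successful step of that kind. For large $n$, the thresholds are as follows.

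| Kind of step | Threshold | Theorems |
|---|---|---|
| Lipschitz matrix | between $1/n$ and $\sqrt2/n$ | 2 |
| slopes, center at or close to the root | of order $1/\sqrt{n\log n}$ | 3, 8 |
| slopes, center anywhere in the box | of order $1/\sqrt n$ | 9, 11 |

Here, "close" means within $n^{-1/10}$ times the distance from the root to the boundary of the transformed box.

The second line is the main result. It gives piecewise linear functions, with programs of polynomial length and all Jacobi matrices within $O(1/\sqrt{n\log n})$ of the identity, on which no improvement of the slope formulas can rescue an accurately centered step. By the third line, some of these functions *can* be verified from a deliberately inaccurate center. Thus the accuracy requested in [6] can itself be the obstacle.

The constants are not optimized, and this last separation is proved only for very large $n$. The negative results concern interval matrices with independently varying entries. They do not apply to norm-based fixed point arguments or to reformulations with additional variables.

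Later work on non-smooth verification, such as Chen's Krawczyk operator [2] and the slopes of Alefeld, Chen and Potra [1], supplies sufficient tests. So do the sharper slopes of Rump [12] and the exclusion regions of Schichl and Neumaier [14]. Poljak and Rohn [10] characterize regularity of a given interval matrix. We know of no earlier thresholds that hold over all enclosures and all coordinate systems. The strategy of defeating every coordinate system with one random object is due to Gluskin; the closest use of it is Szarek's bound on distances to the cube [18].

First, the steps are defined. Lipschitz matrices are then treated as a simple example. Third, the theory for accurate centers is developed. Finally, arbitrary centers are considered, together with a lower bound for subdivision.

## 1 Interval Newton Steps

### 1.1 Required Properties

Throughout, $\|\cdot\|$ is the Euclidean norm, $B$ is its closed unit ball, and $\mathbf 1$ is the vector of ones. The letters $c,C$ denote positive absolute constants that may change from line to line. "Homogeneous" means positively homogeneous of degree one. The root is placed at $0$.

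**Assumption 1** *Near $0$, $F$ is continuous and agrees at each point with one of finitely many $C^1$ maps. Also, $F(0)=0$, and $F-\mathrm{id}$ is $\lambda$-Lipschitz near $0$, where $\lambda<1$.*

A *step* consists of the following.

- Nonsingular matrices $R$ and $T$, which define $H(y)=RF(Ty)$.
- A box $\boldsymbol Y$ and a center $\check y\in\boldsymbol Y$. We write $X=T\boldsymbol Y$ and $\check x=T\check y$.
- A bounded interval matrix $\boldsymbol A$ that is a *slope matrix*: for each $y\in\boldsymbol Y$,
$$H(y)-H(\check y)=A(y-\check y)\quad\text{for some }A\in\boldsymbol A .$$

If the last property holds for every $\check y\in\boldsymbol Y$, then $\boldsymbol A$ is a *Lipschitz matrix*. The interval matrix $[A\pm\Delta]$ with midpoint $A$ and radius $\Delta$ is a slope matrix exactly when $|H(y)-H(\check y)-A(y-\check y)|\le\Delta|y-\check y|$ componentwise on $\boldsymbol Y$.

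Define
$$\Sigma=\{y\mid H(\check y)+A(y-\check y)=0\text{ for some }A\in\boldsymbol A\}.$$
The step *succeeds* if $0\in\boldsymbol Y$ and $\Sigma$ does not meet $\partial\boldsymbol Y$. The interval Newton, Gauss–Seidel and Krawczyk images all contain $\Sigma\cap\boldsymbol Y$. Hence success is necessary for any of them to verify the root by inclusion in $\operatorname{int}\boldsymbol Y$.

Consider a successful step. The point $0$ solves the linear system for some $A_0\in\boldsymbol A$. Move along the segment from $A_0$ to any other member of $\boldsymbol A$. While the matrix is nonsingular, the solution moves continuously and stays in $\operatorname{int}\boldsymbol Y$. A first singular matrix would, by compactness, also have a solution in $\boldsymbol Y$. It would then have a line of solutions, which meets $\partial\boldsymbol Y$. This gives a known fact (cf. [4]).

**Lemma 1** *If a step succeeds, then $0\in\Sigma\subset\operatorname{int}\boldsymbol Y$, and $\boldsymbol A$ is regular, that is, all its members are nonsingular.*

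### 1.2 Some Formulas

Row scaling does not change $\Sigma$, so in the negative results the rows $r_i$ of $R$ are taken to be unit vectors. Put
$$u_i(h)=\max_{A\in\boldsymbol A}(AT^{-1}h)_i .$$
This function is convex and homogeneous, and it is linear on the image under $T$ of each orthant. As $A$ varies, the components of $AT^{-1}h$ range independently over the intervals $[-u_i(-h),u_i(h)]$. Therefore
$$-u_i(\check x-x)\le\langle r_i,F(x)-F(\check x)\rangle\le u_i(x-\check x),\qquad x\in X. \tag{1}$$
For the same reason, if $\boldsymbol A$ is regular, then
$$\text{for each }h\ne0\text{ there is an }i\text{ with }u_i(h)<0\text{ or }u_i(-h)<0. \tag{2}$$

### 1.3 Gaussian Estimates

Let $G$ be a standard Gaussian vector with distribution $\gamma$, and let $\omega(K)=\mathbb E\sup_{x\in K}\langle G,x\rangle$ be the Gaussian width of $K$. The following standard facts will be used.

- If $\psi$ is $L$-Lipschitz and $s\ge0$, then
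$$\mathbb P\{\psi(G)\le\mathbb E\psi(G)-s\}\le e^{-s^2/(2L^2)} . \tag{3}$$
- A polytope in $\tau B$ with $k$ vertices has width at most $\tau\sqrt{2\log k}$.
- The Gaussian measure of an intersection of slabs $\{|\langle r_j,x\rangle|\le a\}$ is at least the product of their measures (Šidák [16]).

## 2 Example – Lipschitz Matrices

Make Assumption 1 with $\lambda<1/n$, and take $R=T=I$ and $\check y=0$. Over a small box about $0$, $[I\pm\lambda\mathbf 1\mathbf 1^T]$ is a regular Lipschitz matrix. Thus $\Sigma=\{0\}$, and the step succeeds.

Now let $n\ge3$ and $\sqrt2/n<\lambda<1$. Fix a small $\eta>0$ and a finite $\eta$-net of pairs $(r,t)$ of unit vectors. For each pair choose an orthonormal basis $z,t,e_3,\dots,e_n$, with different $z$ for different pairs, and put
$$b_{r,t}(x)=\max\Big\{0,\ \kappa\langle z,x\rangle-|\langle t,x\rangle|-\sqrt\kappa\sum_{k\ge3}|\langle e_k,x\rangle|\Big\}.$$
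As $\kappa\to0$, the cone where $b_{r,t}>0$ shrinks to the ray through $z$. For small $\kappa$ these cones are disjoint. On its cone, the gradients of $b_{r,t}$ are within $\eta$ of $\pm t$, and both signs occur.

Hence $g=(1+\eta)^{-1}\sum b_{r,t}\,r$ is homogeneous and 1-Lipschitz. For any unit vectors $r',t'$, the derivative of $\langle r',g\rangle$ in direction $t'$ takes values above $1-C\eta$ and below $-1+C\eta$ in every neighborhood of $0$.

Suppose a step with a Lipschitz matrix succeeds for $F=\mathrm{id}+\lambda g$. Rescale the variables so that the columns of $T$ are unit vectors. Since $0\in\operatorname{int}\boldsymbol Y$ and the entries of $\boldsymbol A$ contain the partial derivatives of $H$,
$$\boldsymbol A\supseteq[RT\pm(\sqrt2/n)\mathbf 1\mathbf 1^T],$$
provided $\eta$ was chosen with $(1-C\eta)\lambda\ge\sqrt2/n$.

Let $m_j$ be the rows of $(RT)^{-1}$. Hadamard's inequality gives $\prod\|m_j\|\ge|\det RT|^{-1}\ge1$, so $\sum\|m_j\|\ge n$. For a random sign vector $s$, $\mathbb E|\langle m_j,s\rangle|\ge\|m_j\|/\sqrt2$ by [17]. Thus $y=(RT)^{-1}s$ has $\|y\|_1\ge n/\sqrt2$ for some $s$. As in [10], the matrix
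$$RT-s\,\operatorname{sign}(y)^T/\|y\|_1$$
belongs to $\boldsymbol A$ and annihilates $y$. This contradicts Lemma 1, and gives

**Theorem 2** *Under Assumption 1 with $\lambda<1/n$, some step with a Lipschitz matrix succeeds. For $n\ge3$ and $\sqrt2/n<\lambda<1$, there is a piecewise linear $F$ satisfying Assumption 1 for which no such step succeeds.*

## 3 Verification Theory for Accurate Centers

In this section $n$ is sufficiently large, and the following is required of the center.

**Assumption 2** *There is a $\rho>0$ with $\rho B\subseteq X$ and $\|\check x\|\le n^{-1/10}\rho$.*

In the $\epsilon$-inflation of [6, (21)], the error of the center is at most proportional to the square of the width of the box. For fixed $T$ and a fixed box shape, Assumption 2 therefore holds once the box is small.

### 3.1 A Sufficient Condition

A random rotation improves on Theorem 2 when slopes are taken at the root.

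Under Assumption 1, $F$ has an expansion $F(x)=x+g(x)+o(\|x\|)$ with $g$ homogeneous [15, Ch. 4]. As a limit of rescalings of $F-\mathrm{id}$, $g$ is $\lambda$-Lipschitz. Let $T$ be a uniformly random orthogonal matrix with columns $t_i$, let $R=T^T$, and define
$$\delta_i=\max\{|\langle t_i,g(Ty)\rangle| : \|y\|_1\le1,\ y_i=0\}.$$

Condition on $t_i$. Put $f=\langle t_i,g\rangle$, let $m_i$ be the mean of $f$ on the unit sphere of $t_i^\perp$, and put $V_y=f(Ty)-m_i\|y\|$ for $y_i=0$. An $L$-Lipschitz function on the unit sphere of $\mathbb R^k$ deviates from its mean with subgaussian norm $\|\cdot\|_{\psi_2}$ at most $CL/\sqrt k$ [19, §5.1]. Hence $\|V_y\|_{\psi_2}\le C\lambda\|y\|/\sqrt n$.

Increments are bounded by a device of Schechtman [13]. For unit vectors $y,y'$, the vectors $a=(y+y')/2$ and $b=(y-y')/2$ are orthogonal. Given $Ta$, the vector $Tb$ is uniform on a sphere of radius $\|b\|$ in a subspace of dimension at least $n-2$. The difference $V_y-V_{y'}=f(Ta+Tb)-f(Ta-Tb)$ is an odd $2\lambda$-Lipschitz function of $Tb$. Thus
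$$\|V_y-V_{y'}\|_{\psi_2}\le C\lambda\|y-y'\|/\sqrt n .$$
This extends to all $y,y'$. Indeed, with hats denoting normalization,
$$V_y-V_{y'}=\|y\|(V_{\hat y}-V_{\hat y'})+(\|y\|-\|y'\|)V_{\hat y'},\qquad \|y\|\,\|\hat y-\hat y'\|\le2\|y-y'\| .$$

Talagrand's comparison theorem [19, §8.6] states that increments of subgaussian norm at most $L\|y-y'\|$ on a set $K$ imply $\mathbb E\sup_{y,y'\in K}|V_y-V_{y'}|\le CL\,\omega(K)$. The $\ell_1$ ball has width at most $C\sqrt{\log n}$, so
$$\mathbb E[\delta_i\mid t_i]\le|m_i|+C\lambda\sqrt{(\log n)/n}.$$

Let $\mu$ be the mean of $g$ on the whole unit sphere, so $\|\mu\|\le\lambda$. Projecting a unit vector $\theta$ onto $t_i^\perp$ and normalizing moves it by at most $2|\langle\theta,t_i\rangle|$. Hence $|m_i-\langle t_i,\mu\rangle|\le2\lambda/\sqrt n$, and $\sum|m_i|\le3\lambda\sqrt n$. Consequently some $T$ has
$$\sum_i\delta_i\le C\lambda\sqrt{n\log n}. \tag{4}$$

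For any $\eta>0$, on a small enough box about $0$,
$$|H_i(y)-y_i|\le\lambda|y_i|+(\delta_i+\eta)\|y\|_1 .$$
This yields a slope matrix $[I\pm\Delta]$ at $\check y=0$, where the column sums of $\Delta$ equal $\lambda+\sum\delta_i+n\eta$. If they are below 1, the matrix is regular and $\Sigma=\{0\}$. Combining this with (4) gives

**Theorem 3** *Make Assumption 1 with $n$ large and $\lambda\le c/\sqrt{n\log n}$. Then some step centered exactly at the root succeeds, with $T$ orthogonal and $R=T^T$.*

The rest of this section shows that Theorem 3 is optimal, including its logarithm.

### 3.2 A Necessary Condition

Let $F=\mathrm{id}+\lambda g$, where $g$ is even, homogeneous and 1-Lipschitz. Consider a step that satisfies Assumption 2 and has a regular matrix. Put $f_i=\langle r_i,g\rangle$ and $p_i(h)=u_i(h)-\langle r_i,h\rangle$.

For $\|h\|=\rho/2$, both points $\check x\pm h$ lie in $X$, so (1) gives
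$$\lambda\big(f_i(\check x+h)-f_i(\check x)\big)\le p_i(h),\qquad \lambda\big(f_i(\check x-h)-f_i(\check x)\big)\ge-p_i(h).$$
Since $f_i$ is even, both differences are within $2\|\check x\|$ of $f_i(h)$. By homogeneity,
$$|f_i(h)|\le p_i(h)/\lambda+4n^{-1/10}\|h\|\qquad\text{for all }h. \tag{5}$$

By Šidák's inequality, $\{h:|\langle r_i,h\rangle|\le1\text{ for all }i\}$ has Gaussian measure at least $(2/3)^n$. By (2), it is covered by the $2n$ sets $\pm\{p_i\le1\}$. Hence the intersection $S$ of some $\{p_i\le1\}$ with the image under $T$ of some orthant has $\gamma(S)\ge3^{-n}/(2n)$. Since $p_i$ is linear on that image, $S$ is cut out by at most $n+1$ linear inequalities. Also, (3) gives $\mathbb P\{\|G\|>3\sqrt n\}\le e^{-2n}$.

Accordingly, let $\mathcal S$ be the family of all intersections $S$ of at most $n+1$ closed half-spaces such that
$$0\in S,\qquad\gamma(S\cap3\sqrt n\,B)\ge4^{-n}.$$
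Put
$$\tau=n^{3/5},\qquad\mathcal K=\{S\cap\tau B\mid S\in\mathcal S\}.$$
The set found above belongs to $\mathcal S$, so (5) gives

**Lemma 4** *Let $g$ be even, homogeneous and 1-Lipschitz. If a step for $\mathrm{id}+\lambda g$ satisfies Assumption 2 and has a regular matrix, then there are a unit vector $r$ and a $K\in\mathcal K$ with*
$$\max_{x\in K}|\langle r,g(x)\rangle|\le1/\lambda+4\sqrt n .$$

### 3.3 Polytopes with Few Facets

The logarithm comes from a lower bound on widths. Bounds for simplices in arbitrary position, and for their truncations, appear in [9, Appendix A]. Here a bound is needed for all polytopes with slightly more facets than a simplex.

Let $m$ be large, and let $P\subset\mathbb R^m$ be an $m$-dimensional polytope with $N\le m+m^{0.95}$ facets. Place the origin at the point of $P$ that maximizes the product of the distances to the facet hyperplanes. Then
$$P=\{x\mid\langle a_j,x\rangle\ge-1,\ j\le N\},\qquad\sum_ja_j=0 .$$
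The map $x\mapsto(\langle a_j,x\rangle)_j$ takes $\mathbb R^m$ onto an $m$-dimensional subspace $L\subseteq\mathbf 1^\perp$ of $\mathbb R^N$. It takes $P$ onto
$$P_0=\{v\in L\mid v\ge-\mathbf 1\}.$$
Every $v\in P_0$ has $\|v\|_1\le2N\le4m$. An $m$-dimensional central section of the unit $\ell_1$ ball has volume at most $2^m/m!$ [7]. Therefore
$$\operatorname{vol}(P_0)^{1/m}\le8e. \tag{6}$$

#### 3.3.1 Projections of $P_0$

Let $\Pi$ be the orthogonal projection onto a subspace of $L$ of dimension $l\ge m/\log m$. Put $\Gamma=\Pi G$. Linear programming duality gives
$$\max_{v\in P_0}\langle\Gamma,v\rangle=\min\Big\{\sum_j(\xi_j-\Gamma_j)\ \Big|\ \xi\in L^\perp,\ \xi\ge\Gamma\Big\}. \tag{7}$$
The point is that $L^\perp$ is too small to follow the large entries of $\Gamma$.

Let $b_j\le1$ be the standard deviation of $\Gamma_j$, so $\sum b_j^2=l$. Define
$$\mathcal I=\{j\mid b_j^2\ge l/(2N)\},\qquad\beta=\sum_{j\in\mathcal I}b_j,\qquad\theta=\tfrac1{10}\sqrt{\log m}.$$
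Then $\beta\ge\sum_{\mathcal I}b_j^2\ge l/2$, and $b_j^2\ge1/(4\log m)$ on $\mathcal I$.

For $\xi\in L^\perp$, let $J(\xi)=\{j\in\mathcal I\mid\xi_j\le\theta b_j\}$. On a $k$-dimensional space, $N$ affine functions have at most $(2N+1)^k$ sign patterns. Since $\dim L^\perp\le m^{0.95}$, there are at most $\exp(m^{0.96})$ sets $J(\xi)$.

Fix such a set $J$ with $|J|\ge l/4$, and put
$$\psi(G)=\Big(\sum_{j\in J}(\Gamma_j/b_j-\theta)_+^2\Big)^{1/2}.$$
This function is $2\sqrt{\log m}$-Lipschitz. By the Cauchy–Schwarz inequality, for large $m$,
$$\mathbb E\psi\ge|J|^{1/2}\,\mathbb E(G_1-\theta)_+\ge|J|^{1/2}e^{-\theta^2}=|J|^{1/2}m^{-0.01}.$$
Thus (3) gives $\mathbb P\{\psi=0\}\le\exp(-m^{0.97})$.

If $\xi\ge\Gamma$ and $J(\xi)=J$, then $\psi=0$. By a union bound, with probability at least $1/2$ every feasible $\xi$ in (7) has $|J(\xi)|<l/4$. In that event,
$$\sum_j(\xi_j-\Gamma_j)\ge\sum_{j\in\mathcal I\setminus J(\xi)}(\theta b_j-|\Gamma_j|)\ge\frac{\theta\beta}2-\sum_{j\in\mathcal I}|\Gamma_j| .$$
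The value of (7) is always nonnegative, and $\mathbb E\sum_{\mathcal I}|\Gamma_j|\le\beta$. Taking expectations gives
$$\omega(\Pi P_0)\ge\theta\beta/4-\beta\ge c\,l\sqrt{\log m}. \tag{8}$$

#### 3.3.2 Return to $P$

Rescale $P$ so that $\operatorname{vol}P=\operatorname{vol}P_0$. The linear map from $P_0$ to $P$ then has singular values $\sigma_1\ge\dots\ge\sigma_m$ with product 1. For an orthonormal basis $e_k$ of $L$,
$$\omega(P)=\mathbb E\max_{v\in P_0}\sum_k\sigma_kG_k\langle e_k,v\rangle .$$
This expression is convex and even in each $\sigma_k$, hence nondecreasing in $\sigma_k\ge0$. So
$$\omega(P)\ge\sigma_l\,\omega(\Pi_lP_0), \tag{9}$$
where $\Pi_l$ projects onto the span of $e_1,\dots,e_l$.

If $\sigma_1>m^2$, then $\omega(P)\ge cm^2$, because $\pm e_1\in P_0$. If $\sigma_1\le m^2$, then some $l\ge m/\log m$ has $\sigma_l\ge e^{-4}m/l$, since otherwise
$$1=\prod_l\sigma_l\le e^{2m}\,e^{-4(m-m/\log m)}\,\frac{m^m}{m!}\le e^{-m+4m/\log m}<1 .$$
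For this $l$, (8) and (9) give $\omega(P)\ge cm\sqrt{\log m}$. Combining this with (6) gives

**Lemma 5** *For large $m$, every $m$-dimensional polytope $P$ with at most $m+m^{0.95}$ facets satisfies*
$$\omega(P)\ge c\,m\sqrt{\log m}\ \operatorname{vol}(P)^{1/m}.$$

### 3.4 The Family $\mathcal K$

Let $K=S\cap\tau B\in\mathcal K$, and let $W$ be a subspace of codimension $d\le n^{0.9}$. By Fubini's theorem, some translate $W'$ of $W$ meets $S\cap3\sqrt nB$ in a set of $(n-d)$-dimensional volume at least $4^{-n}$. Call $P=S\cap W'$ a *large slice*. It contains a point $z$ with $\|z\|\le3\sqrt n$, and it has at most $n+1$ facets. By Lemma 5,
$$\omega(P)\ge cn\sqrt{\log n}\quad\text{if }P\text{ is bounded}. \tag{10}$$

*Width.* Suppose $\omega(K)\le n\log n$. The low $M^*$ estimate [8] states that a symmetric convex body $Q$ has a central section of codimension $d$ contained in $C\omega(Q)d^{-1/2}B$. Apply it to $Q=K-K$ with $d=\lfloor n^{0.9}\rfloor$, and take a large slice parallel to that section. Every point of $K\cap W'$ is within $Cn^{0.55}\log n$ of $z$, and so is interior to $\tau B$. By convexity, the whole slice lies in $K$. Thus (10) gives $\omega(K)\ge cn\sqrt{\log n}$. This bound also holds, trivially, if $\omega(K)>n\log n$.

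*Independent directions.* Put $D=\lfloor n^{2/3}\rfloor$. Let $E$ be a subspace of dimension $d<D$, and take a large slice $P$ parallel to $E^\perp$. If $P\subseteq\tau B$, then $P$ is a polytope with at most $\binom{n+1}{d+1}\le(n+1)^D$ vertices. Hence $\omega(P)\le Cn^{14/15}\sqrt{\log n}$, contrary to (10). So $P$ contains a point $x$ with $\|x\|=\tau$. Since $x$ and $z$ have the same projection onto $E$,
$$\operatorname{dist}(x,E)\ge\tau-3\sqrt n\ge\tau/2 .$$
This can be repeated $D$ times, with $E$ the span of the points already chosen.

*Approximation.* Write $K=\tau B\cap\{x\mid\langle a_j,x\rangle\le b_j,\ j\le n+1\}$, with $\|a_j\|=1$ and $0\le b_j\le\tau$. The volume of a convex body is at most its inradius times its surface area. Since $K\subseteq\tau B$ has volume at least $4^{-n}$, it contains a ball of radius $\eta=n^{-Cn}$, with center $z_0$, say.

For $x\in K$, the point $x+(z_0-x)/(2\tau)$ is within distance 1 of $x$, and it satisfies each linear inequality with slack at least $\eta/(2\tau)$. It therefore remains feasible if all $a_j,b_j$ move by at most $\eta/(4\tau^2)$. Two members of $\mathcal K$ whose parameters are this close are thus within Hausdorff distance 1. There are $(n+1)^2$ real parameters, each needed to precision $n^{-Cn}$.

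These three observations give

**Lemma 6** *For large $n$, the following hold.*

*(a) Every $K\in\mathcal K$ has $\omega(K)\ge cn\sqrt{\log n}$.*

*(b) Every $K\in\mathcal K$ contains points $x_1,\dots,x_D$, each at distance at least $\tau/2$ from the span of its predecessors.*

*(c) In the Hausdorff metric, $\mathcal K$ contains a 1-net of size at most $\exp(Cn^3\log n)$.*

### 3.5 Construction of the Function

#### 3.5.1 A Random Polynomial

Let $\Theta$ be a 7-linear form on $\mathbb R^n$ with independent standard Gaussian coefficients. Let $\|\Theta\|$ be its maximum over unit vectors. A union bound over $1/14$-nets of the seven spheres shows that $\|\Theta\|\le C\sqrt n$ with probability at least $1/2$. Define $q:\mathbb R^n\to\mathbb R^n$ by
$$\langle r,q(x)\rangle=\Theta(r,x,x,x,x,x,x).$$
One of the six arguments $x$ will exploit Lemma 6(a). The other five will supply enough trials for a union bound over the net in Lemma 6(c).

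Fix a unit vector $r$ and a $K\in\mathcal K$. Let $\Theta_s$ be the symmetrization of the 6-linear form $\Theta(r,\cdot)$. The polarization identity reads
$$720\,\Theta_s(y_1,\dots,y_6)=\sum_{Q\subseteq\{1,\dots,6\}}(-1)^{|Q|}\Big\langle r,q\Big(\sum_{j\in Q}y_j\Big)\Big\rangle .$$
If all $y_j\in K$, then $\frac16\sum_{j\in Q}y_j\in K$, because $K$ is convex and contains $0$. Hence
$$\max_{y_1,\dots,y_6\in K}|\Theta_s(y_1,\dots,y_6)|\le C\max_{x\in K}|\langle r,q(x)\rangle|. \tag{11}$$

Apply Gram–Schmidt to the points of Lemma 6(b), and complete the result to an orthonormal basis $e_1,\dots,e_n$. In this basis, coefficients of $\Theta_s$ with different multisets of indices are independent. Those with six distinct indices have variance $1/720$. For $\alpha=\{i_1<\dots<i_5\}\subseteq\{1,\dots,D\}$, put
$$Z_\alpha=\sqrt{720}\sum_{k>D}\Theta_s(e_{i_1},\dots,e_{i_5},e_k)\,e_k .$$
These are independent standard Gaussian vectors in the span of $e_{D+1},\dots,e_n$.

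Each $x_i$ is a combination of $e_1,\dots,e_i$ whose last coefficient is at least $\tau/2$. Therefore
$$\Theta_s(x_{i_1},\dots,x_{i_5},y)=\langle\kappa_\alpha Z_\alpha+v_\alpha,y\rangle,\qquad\kappa_\alpha\ge c\tau^5 .$$
Here $\kappa_\alpha$ is deterministic. The vector $v_\alpha$ depends only on those $Z_{\alpha'}$ with a smaller sum of indices, and on coefficients that occur in no $Z_{\alpha'}$. Reveal the latter coefficients first, and then the $Z_\alpha$ in order of their index sums.

Write $|v|_K=\max_{y\in K}|\langle v,y\rangle|$. This seminorm is $\tau$-Lipschitz, and $\mathbb E|Z_\alpha|_K\ge\omega(K)-\tau\sqrt D$. By Lemma 6(a) and (3), $|Z_\alpha|_K\ge\omega(K)/2$ with probability at least $1/2$. Moreover, $Z_\alpha$ is symmetric and
$$|\kappa Z+v|_K+|-\kappa Z+v|_K\ge2\kappa|Z|_K .$$
Thus, conditionally on everything revealed earlier, $|\kappa_\alpha Z_\alpha+v_\alpha|_K\ge\kappa_\alpha\omega(K)/2$ with probability at least $1/4$. By (11),
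$$\max_{x\in K}|\langle r,q(x)\rangle|\ge c\tau^5n\sqrt{\log n}, \tag{12}$$
except with probability at most $(3/4)^{\binom D5}\le\exp(-cn^{10/3})$.

Take a union bound over the net of Lemma 6(c) and a $1/\tau$-net of unit vectors $r$. Since $10/3>3$, there is a $\Theta$ with $\|\Theta\|\le C\sqrt n$ that satisfies (12) on both nets. Passing from the nets to arbitrary $K$ and $r$ changes the left side by at most $7\tau^5\|\Theta\|$. So (12) holds for *all* $K\in\mathcal K$ and all unit $r$, with a smaller $c$.

The function $g_0(x)=q(x)/\|x\|^5$, with $g_0(0)=0$, is even and homogeneous. Its Lipschitz constant is at most $11\|\Theta\|\le C\sqrt n$. Since $K\subseteq\tau B$,
$$\max_{x\in K}|\langle r,g_0(x)\rangle|\ge cn\sqrt{\log n}. \tag{13}$$

#### 3.5.2 A Program with Absolute Values

Polarizing each monomial gives $q(x)=\sum_k\langle v_k,x\rangle^6w_k$, with at most $64n^6$ terms, $\|v_k\|=1$ and $\|w_k\|\le C\sqrt n$.

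Put $M=n^8$. Let $\phi$ interpolate $s^6$ linearly on $[-2,2]$ at the multiples of $1/M$, and define
$$\nu(a,b)=\max_{0\le j<M}\Big|a\cos\frac{\pi j}M+b\sin\frac{\pi j}M\Big|,\qquad\varrho(x)=\nu(x_1,\nu(x_2,\dots,\nu(x_{n-1},x_n)\dots)).$$
The function $\varrho$ is even, homogeneous and 1-Lipschitz, and $\varrho(x)\ge(1-Cn/M^2)\|x\|$. Euler's identity $\langle\nabla\varrho,x\rangle=\varrho$ then gives $\|\nabla\varrho-x/\|x\|\,\|\le C\sqrt n/M$ almost everywhere.

With $s=\langle v_k,x\rangle/\varrho(x)$, the gradient of $\varrho\,\phi(s)$ is almost everywhere
$$\phi'(s)v_k+\big(\phi(s)-s\phi'(s)\big)\nabla\varrho ,$$
where a one-sided derivative is used at the knots. It differs from the gradient of $\langle v_k,x\rangle^6/\|x\|^5$ by at most $C\sqrt n/M$. Hence
$$g_1(x)=\sum_k\varrho(x)\,\phi\big(\langle v_k,x\rangle/\varrho(x)\big)\,w_k$$
differs from $g_0$ by a map that vanishes at $0$ and has Lipschitz constant at most $Cn^7/M\le1$. Replacing $g_0$ by $g_1$ thus costs at most $\tau$ in (13).

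Finally, $\varrho\,\phi(a/\varrho)$ is a linear combination of $a$, $\varrho$ and the terms $|a-j\varrho/M|$, so no division is needed. Maxima can also be written with absolute values. Dividing $g_1$ by $C\sqrt n$ gives

**Lemma 7** *For large $n$, there is an even, homogeneous, 1-Lipschitz $g$, computed by polynomially many additions, multiplications by real constants and absolute values, such that*
$$\max_{x\in K}|\langle r,g(x)\rangle|\ge c\sqrt{n\log n}$$
*for every unit vector $r$ and every $K\in\mathcal K$.*

Combining Lemmas 1, 4 and 7 gives the main result.

**Theorem 8** *Let $n$ be large, let $g$ be as in Lemma 7, and let $C/\sqrt{n\log n}\le\lambda<1$. Then $F=\mathrm{id}+\lambda g$ satisfies Assumption 1. In every step for $F$ that satisfies Assumption 2, the slope matrix contains a singular matrix. In particular, no such step succeeds.*

**Remark 1** *A uniqueness test based on slopes, as in [12], needs a regular matrix that is valid with the root as center. For this $F$, no such matrix exists over any box with the root in its interior, in any linear coordinates.*

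## 4 Slopes with Arbitrary Centers

### 4.1 Moving the Center Away from the Root

Make Assumption 1, and discard the pieces of $F$ that do not vanish at $0$. Let $J_k$ be the Jacobi matrices at $0$ of the remaining pieces. Choose a unit vector $e$ with $J_ke\ne J_le$ whenever $J_k\ne J_l$.

Let $W$ be a narrow open convex cone about $e$. For small $\delta$, pieces with different $J_k$ take different values at every point of $W\cap\delta B$. By continuity and connectedness, all pieces active there have the same $J_k=J$. Hence $F-J$ has Lipschitz constant $o(1)$ on $W\cap\delta B$ as $\delta\to0$. In particular, $\|J-I\|\le\lambda$.

Take $T$ orthogonal with $Te_1=e$, where $e_1$ is the first coordinate vector, and take $R=T^TJ^{-1}$. Then $H(y)=y+h(y)$, where $h$ has Lipschitz constant at most $\Lambda=2\lambda/(1-\lambda)$ near $0$. Choose $M_0>0$ so that $T$ maps $[M_0,\infty)\times[-1,1]^{n-1}$ into $W$. For a fixed $M>M_0$, put
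$$\boldsymbol Y=\delta\big([-1,2M+1]\times[-1,1]^{n-1}\big),\qquad\check y=\delta Me_1 .$$
Thus $\check y$ is the midpoint of $\boldsymbol Y$, while the root is near one end. Let $\delta\to0$.

On the segment from $0$ to $\check y$, $h=o(\delta)$. There are two cases for $y\in\boldsymbol Y$.

- If $y_1\ge\delta M_0$, then $\|h(y)-h(\check y)\|\le o(1)\|y-\check y\|$.
- If $y_1<\delta M_0$, then $y$ is within $\delta\sqrt n$ of the segment. Hence $\|h(y)-h(\check y)\|\le\delta(\Lambda\sqrt n+o(1))$, while $|y_1-\check y_1|\ge\delta(M-M_0)$.

With $\alpha=\Lambda\sqrt n/(M-M_0)$, a slope matrix is therefore
$$\boldsymbol A=\big[I\pm\big(\alpha\mathbf 1e_1^T+o(1)\mathbf 1\mathbf 1^T\big)\big].$$
Each $y\in\Sigma$ satisfies $y+h(\check y)+(A-I)(y-\check y)=0$ for some $A\in\boldsymbol A$. If $\alpha<1$, it follows that
$$\|y\|_\infty\le\delta\Big(\frac{\alpha M}{1-\alpha}+o(1)\Big).$$
As $M\to\infty$, the fraction tends to $\Lambda\sqrt n$. When $\Lambda\sqrt n<1$, choosing first $M$ large and then $\delta$ small puts $\Sigma$ in $\operatorname{int}\boldsymbol Y$. This gives

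**Theorem 9** *Make Assumption 1 with $\lambda<1/(2\sqrt n+1)$. Then some step centered at the midpoint of its box succeeds.*

**Corollary 10** *Let $n$ be sufficiently large, let $g$ be as in Lemma 7, and let $F=\mathrm{id}+g/(3\sqrt n)$. Every step satisfying Assumption 2 fails, as does every step centered at the exact root. Nevertheless, some midpoint-centered step succeeds.*

### 4.2 The Limit for All Centers

It remains to show that no choice of center improves the order in Theorem 9.

Let $w_j\in\mathbb R^2$ be the unit vector at angle $j\pi/6$. Define $\varphi:\mathbb R^2\to\mathbb R^3$ by
$$\varphi_j(z)=|\langle w_j,z\rangle|-|\langle w_{j+3},z\rangle|,\qquad j=0,1,2 .$$
This map is even, homogeneous and 3-Lipschitz, and a quarter turn of $z$ reverses its sign. Its components are linearly independent, because their kinks lie on different lines. So $a\mapsto\max_{\|z\|=1}\langle a,\varphi(z)\rangle$ is a norm on $\mathbb R^3$, and
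$$\max_{\|z\|=1}\langle a,\varphi(z)\rangle\ge c\|a\|_1 . \tag{14}$$

For $n\ge5$ and $k=\lfloor n/2\rfloor$, let $\Phi:\mathbb R^n\to\mathbb R^{3k}$ apply $\varphi$ to $k$ disjoint pairs of coordinates. Since $3k\ge1.2n$, Kashin's theorem [5] gives a linear isometry $U:\mathbb R^n\to\mathbb R^{3k}$ with $\|Ur\|_1\ge c\sqrt n\|r\|$ for all $r$. Put $g=\frac13U^T\Phi$. This function is 1-Lipschitz and uses at most $3n$ absolute values.

Given a unit vector $r$, split $Ur$ into triples. In each coordinate plane choose a maximizer in (14) for the corresponding triple, and let $\Pi$ project onto the span of these $k$ vectors. Then, for an absolute constant $c_0>0$,
$$\mathbb E\langle r,g(\Pi G)\rangle\ge c\|Ur\|_1\ge2c_0\sqrt n .$$

Suppose $K$ is nonempty and convex, and $\langle r,g\rangle\le c_0\sqrt n$ on $K$. As in [11], we examine the distance from a Gaussian vector to $K$. The Lipschitz bound and Jensen's inequality give
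$$c_0\sqrt n\le\mathbb E\operatorname{dist}(\Pi G,K)\le\mathbb E\operatorname{dist}(G,K).$$
By (3),
$$\gamma(K)\le e^{-c_0^2n/2}. \tag{15}$$

Now let $F=\mathrm{id}+\lambda g$, with $\lambda\le1/2$ and $a=c_0\lambda\sqrt n\ge2$. Suppose $N$ convex cones cover $\mathbb R^n$, and $\langle r_j,F\rangle\le0$ on the $j$-th cone for a unit vector $r_j$. Following the use of slabs in [3], intersect the cones with
$$P=\{x:|\langle r_j,x\rangle|\le a\text{ for all }j\}.$$
Each intersection satisfies (15). With $\mu=Ne^{-a^2/2}$, Šidák's inequality gives
$$e^{-2\mu}\le(1-e^{-a^2/2})^N\le\gamma(P)\le Ne^{-c_0^2n/2}\le e^{\mu-3c_0^2n/8}.$$
Hence
$$N\ge\tfrac18c_0^2\,n\,e^{c_0^2\lambda^2n/2}. \tag{16}$$

A step, whether or not its box contains the root, *discards* the set $X\setminus T\Sigma$. By §1.2, this is the union of the $2n$ convex sets
$$\{x\in X\mid\langle r_i,F(\check x)\rangle+u_i(x-\check x)<0\},\qquad\{x\in X\mid\langle r_i,F(\check x)\rangle-u_i(\check x-x)>0\}.$$
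By (1), $\langle r_i,F\rangle$ is negative on the first set and positive on the second. By homogeneity, the corresponding weak inequalities hold on the convex cones that these sets generate.

Thus, if the sets discarded by $s$ steps meet every ray from the root, (16) holds with $N=2ns$. A successful step discards $\partial X$, which meets every such ray. This gives

**Theorem 11** *For $n\ge5$, there is a homogeneous, piecewise linear, 1-Lipschitz $g$, using at most $3n$ absolute values, with the following property. If $C/\sqrt n\le\lambda\le1/2$, then no step succeeds for $F=\mathrm{id}+\lambda g$. Moreover, any family of fewer than $e^{c\lambda^2n}$ steps leaves an entire ray from the root undiscarded.*

**Remark 2** *For fixed $\lambda\in(0,1/2]$, however small, a subdivision method that discards points only by these steps needs exponentially many of them, as $n$ grows, to confine this root to the interior of its initial box.*
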